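\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\operatorname{\mathsf{E}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\slope}{\operatorname{sl}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oP}{o_{\mathsf{P}}}
\newcommand{\OP}{O_{\mathsf{P}}}
\newcommand{\crho}{\check{\varrho}}
\newcommand{\trho}{\widetilde{\varrho}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill$\square$\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

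\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Joint estimation in a discrete time random field HJM type interest rate
model with unknown noise distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the discrete time Heath--Jarrow--Morton type model driven by a geometric
spatial autoregression, absence of arbitrage ties the drift to the parameters,
and Gaussian maximum likelihood draws precision from this tie. We ask how much
of that precision remains when the law of the noise is unknown. We find the
exact local minimax bound at the Gaussian law, jointly for all parameters and
for every real autoregression parameter $\varrho$. It is attained by an
estimator which, unlike the Gaussian MLE, is consistent and asymptotically
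normal for every noise law having all exponential moments. For
$-1\leq\varrho<1$ the Gaussian rates survive. For $\varrho=1$ and $|\varrho|>1$
the drift becomes useless for estimating $\varrho$ and the volatility. In
particular, the rate at $\varrho=1$ falls from $n^3$ to $n^{3/2}$, while the
rate $n^2$ at $\varrho=-1$ is kept.
\end{abstract}

\section{Introduction}

This paper is about estimation in the Heath--Jarrow--Morton (HJM) type model of
G\'all, Pap and van Zuijlen \cite{GPZ,GPZ14} when the driving noise is not known
to be Gaussian. In an ordinary stable autoregression, normality is a harmless
working assumption. Here the noise law enters the drift through the
no-arbitrage condition, and the drift is a main source of information.

We begin with the model. Let $\cP$ be the set of laws $F$ on $\RR$ with mean $0$
and variance $1$ whose cumulant function
\[
 \psi(u)=\psi_F(u):=\log\int\ee^{-ux}\,F(\dd x)
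\]
is finite for all $u\in\RR$. The standard normal law is denoted by $\Phi$. Let
$\eta_{k,\ell}$, $k\in\NN$, $\ell\in\ZZ_+$, be independent with law $F\in\cP$,
and let $\cF_k$ be generated by the first $k$ rows of this array. The time
increments of the geometric spatial autoregression with parameter
$\varrho\in\RR$ are
\[
 W_{k,\ell}:=\sum_{i=0}^{\ell}\varrho^{\ell-i}\eta_{k,i}.
\]
The forward rate at time $k$ with time to maturity $\ell$ satisfies
$f_{k,\ell}=f_{k-1,\ell}+\alpha_{k-1,\ell}+\beta W_{k,\ell}$. Here $\beta>0$ is
the volatility, $\alpha_{k-1,\ell}$ is $\cF_{k-1}$-measurable, and the initial
curve is known. Bond prices and discount factors are given by $P_{k,k}=M_0=1$
and
\[
 P_{k,k+\ell+1}=\exp\Big\{-\sum_{j=0}^{\ell}f_{k,j}\Big\},\qquad
 M_k=M_{k-1}\,\ee^{-f_{k-1,0}}\,
 \frac{\exp\{\sum_{j=0}^Jb_jW_{k,j}\}}{\EE\exp\{\sum_{j=0}^Jb_jW_{k,j}\}},
\]
where $\bb=(b_0,\dots,b_J)$ collects the market price of risk parameters. As in
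\cite{GPZ}, arbitrage is excluded by requiring every $(M_kP_{k,m})_{k\leq m}$ to
be a martingale. Put
\[
 a_\ell:=\beta\sum_{i=0}^{\ell}\varrho^i,\qquad
 \lambda_i:=\sum_{j=i}^Jb_j\varrho^{j-i},\qquad
 \phi_i(u):=\psi(u-\lambda_i)-\psi(u),
\]
with empty sums equal to $0$. The martingale condition is equivalent to
\begin{gather}
 X_{k,\ell}:=f_{k,\ell}-f_{k-1,\ell+1}=\mu_\ell+\beta W_{k,\ell},
 \label{model}\\
 \mu_\ell=\psi(a_\ell)+\pi_\ell,\qquad
 \pi_\ell:=\sum_{i=0}^{\ell\wedge J}
 \big[\phi_i(a_{\ell-i})-\phi_i(a_{\ell-i-1})\big], \label{drift}
\end{gather}
see Remark \ref{derivation}. Drifts of this kind are familiar from L\'evy driven
term structure models \cite{ER}. For $F=\Phi$ we get
\begin{equation}\label{gauss}
 \mu_\ell=\frac{a_\ell^2}{2}
 -\beta\sum_{i=0}^{\ell\wedge J}\lambda_i\varrho^{\ell-i},
\end{equation}
which is the model of \cite{GPZ14}. We keep the samples of that paper, namely
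$(f_{k,\ell})_{1\leq k\leq K_n,\,0\leq\ell\leq L_n}$ with $K_n/n\to K>0$ and
$L_n/n\to L>0$.

Our question is the following. \emph{If the noise is Gaussian, but the
statistician cannot rely on this, how well can $\theta=(\beta,\varrho,\bb)$ be
estimated?} We give the optimal rates and the optimal covariance matrix for
every $\varrho\in\RR$. The main difficulty is the lower bound. At $\varrho=1$, a
change of $\varrho$ by $n^{-3/2}$ moves the drift by an amount of order
$n^{3/2}$. This has to be cancelled by a change of $\psi$ that leaves it a
cumulant function and cannot be detected from $n^2$ noise variables.

The statistical results on this model that we know of all assume Gaussian noise.
The closest is \cite{GPZ14}: for $|\varrho|<1$ the joint maximum likelihood
estimator (MLE) is strongly consistent and asymptotically normal, with rate $n$
for $\beta,\varrho$ and rate $\sqrt n$ for $\bb$. The volatility alone is
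treated in \cite{GPZ04}. With $\varrho$ as the only unknown, F\"ul\"op and Pap
\cite{FP} proved local asymptotic normality with rates $n$, $n^2$ and $n^3$ for
$|\varrho|<1$, $\varrho=-1$ and $\varrho=1$, respectively. For consistency see
\cite{FP2,F}. In stable autoregressions an unknown innovation law costs nothing
\cite{Kr}, and at a unit root it can affect the power envelope but not the rate
\cite{Ja,ZAW}. In those models the mean is not tied to the innovation law.

Section \ref{results} defines the estimator and states the theorems, and Section
\ref{discussion} comments on them. The proofs are in Appendix A. Appendix B
holds three lemmas that do not involve the model.

\section{Estimators and results}\label{results}

The first theorem shows that the Gaussian MLE cannot simply be retained.

\begin{theorem}\label{incons}
Let $H\subset(0,\infty)\times(-1,1)\times\RR^{J+1}$ be compact, let the true
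parameter $\theta_0=(\beta_0,\varrho_0,\bb_0)$ be an interior point of $H$, and
let the noise have law $F\in\cP$. The estimator of $(\beta,\varrho)$ obtained by
maximising the Gaussian likelihood over $H$ is weakly consistent if and only if
$\psi_F(a)=a^2/2$, where $a=\beta_0/(1-\varrho_0)$.
\end{theorem}

For example, uniform noise has $\psi_F(u)<u^2/2$ for all $u\neq0$, so it makes
the Gaussian MLE inconsistent at every such $\theta_0$.

To define a replacement we first reorganise the sample. Let $\cB_n$ consist of
the following \emph{blocks}: the singletons $\{(k,\ell)\}$ with $1\leq k\leq K_n$,
$0\leq\ell<L_n$, and the diagonals
\[
 B_k:=\{(j,L_n+k-j):1\leq j\leq k\},\qquad 1\leq k\leq K_n.
\]
For an array $z$ put $z^-_{k,\ell}:=z_{k,\ell-1}$, with $z^-_{k,0}:=0$, and let
$z_B$ be the sum of $z$ over $B$. Since $X_{B_k}=f_{k,L_n}-f_{0,k+L_n}$, the
sample is equivalent to $(X_B)_{B\in\cB_n}$. The sums $X_B^-$ are observed too,
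because
\begin{equation}\label{triang}
 X^-_{B_k}=X_{B_{k-1}}+X_{k,L_n-1},\qquad X_{B_0}:=0.
\end{equation}
Let $\ell(B)$ be the mean of the maturities $\ell$ in $B$. For $j=0,1,2$,
\[
 n^{-2-j}\sum_{B\in\cB_n}|B|\,\ell(B)^j\to
 N_j:=\frac{KL^{j+1}}{j+1}+\int_0^Kx\Big(L+\frac x2\Big)^j\dd x .
\]
In particular $N_0=K(K+2L)/2$, and $N_0N_2>N_1^2$ by the Cauchy--Schwarz
inequality. The rates and constants belonging to $\theta_0$ are as follows,
where $s:=a^2$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c}
 & r_n & \iota & a & \gamma^\top\\ \hline
 |\varrho_0|<1 & n & KL/(1-\varrho_0^2) & \beta_0/(1-\varrho_0)
   & \big(s/\beta_0,\ s/(1-\varrho_0)\big)\\
 \varrho_0=-1 & n^2 & s(N_2-N_1^2/N_0)/4 & \beta_0
   & \big(s/\beta_0,\ -sN_1/(2N_0)\big)\\
 \varrho_0=1 & n^{3/2} & KL^2/2 & & \\
 |\varrho_0|>1 & \sqrt n\,|\varrho_0|^{L_n} & K/(\varrho_0^2-1)^2 & &
\end{array}
\]
In the first two cases put
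\[
 R:=\ee^s-1-s-\frac{s^2}{2},\qquad v:=\frac{s}{N_0}+\frac{R}{KL}.
\]
With $\Sigma_0:=\diag(2KL/\beta_0^2,\iota)$, define
\begin{equation}\label{Sigma}
 \Sigma_1:=\begin{cases}
  \Sigma_0+v^{-1}\gamma\gamma^\top & \text{if } -1\leq\varrho_0<1,\\
  \Sigma_0 & \text{otherwise,}
 \end{cases}
 \qquad
 \Lambda:=\begin{bmatrix}\Sigma_1^{-1}&0\\0&K^{-1}UU^\top\end{bmatrix}.
\end{equation}
Here $U$ is the $(J+1)\times(J+1)$ matrix with $1$ on the diagonal, $-\varrho_0$
just above it and $0$ elsewhere. Finally let
$\Gamma_n:=\diag(n,r_n,\sqrt n,\dots,\sqrt n)$.

The estimator $\widehat\theta_n=(\widehat\beta,\widehat\varrho,\widehat\bb)$ is
built in three steps. It is defined arbitrarily when a step cannot be carried
out.

\emph{Step 1: statistics free of the drift.} Put
$\bar z_\ell:=K_n^{-1}\sum_{k=1}^{K_n}z_{k,\ell}$ and
$z^c_{k,\ell}:=z_{k,\ell}-\bar z_\ell$, and let $\langle z\rangle$ be the
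average of $z$ over the singletons. Define
\begin{gather*}
 \crho:=\frac{\langle X^cX^{c-}\rangle}{\langle(X^{c-})^2\rangle},\qquad
 \varepsilon:=X^c-\crho X^{c-},\qquad
 \tbeta:=\Big(\frac{K_n}{K_n-1}\langle\varepsilon^2\rangle\Big)^{1/2},\\
 \kappa(x):=\log\langle\ee^{-x\varepsilon}\rangle,\qquad
 \kappa^*(x):=\kappa(x)+\frac{x\kappa'(x)-x^2\tbeta^2/2}{K_n}.
\end{gather*}

\emph{Step 2: the drift at long maturities.} With sums over the blocks
satisfying $\ell(B)\geq\sqrt n$, define a mean and a least squares slope by
\[
 \bar\ell:=\frac{\sum|B|\ell(B)}{\sum|B|},\qquad
 \av(z):=\frac{\sum z_B}{\sum|B|},\qquad
 \slope(z):=\frac{\sum(\ell(B)-\bar\ell)z_B}{\sum|B|(\ell(B)-\bar\ell)^2}.
\]
\begin{itemize}
\item[(a)] If $|\crho|<1-1/n$, put
\[
 \trho:=\crho,\qquad
 T:=\kappa^*\Big(\frac1{1-\crho}\Big)-\frac{\av(X-\crho X^-)}{1-\crho}.
\]
\item[(b)] If $|\crho+1|\leq1/n$, put
\[
 \trho:=-1-\frac{2\slope(X+X^-)}{\kappa'(1)},\qquad
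 T:=\kappa^*(1)-\av(X+X^-)+\bar\ell\slope(X+X^-).
\]
\end{itemize}
In these two cases let
\begin{equation}\label{onestep}
 (\widehat\beta,\widehat\varrho)^\top
 :=(\tbeta,\trho)^\top-\diag(1,n/r_n)\,\Sigma_1^{-1}\gamma\,T/v,
\end{equation}
where $r_n,\Sigma_1,\gamma,v$ are evaluated at $(\tbeta,\crho)$ in case (a) and
at $(\tbeta,-1)$ in case (b). In all other cases let
$(\widehat\beta,\widehat\varrho):=(\tbeta,\crho)$.

\emph{Step 3: the drift at short maturities.} In \eqref{drift} replace
$\psi,\beta,\varrho$ by $\kappa(\cdot/\tbeta),\tbeta,\crho$, and solve
$\mu_\ell=\bar X_\ell$, $0\leq\ell\leq J$, for $\lambda_0,\dots,\lambda_J$.
These are successive monotone equations in one unknown. With the solution
$\widehat\lambda$ and $\widehat\lambda_{J+1}:=0$, put
$\widehat b_j:=\widehat\lambda_j-\crho\,\widehat\lambda_{j+1}$.

\medskip
We call $(\theta_n,F_n)$ a \emph{local sequence} at $(\theta_0,F_0)$ if
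$\Gamma_n(\theta_n-\theta_0)$ is bounded, $F_n\in\cP$, and
$\psi_{F_n}\to\psi_{F_0}$ pointwise. Constant sequences are included, and no
rate is imposed on $F_n$.

\begin{theorem}\label{upper}
Let $\theta_0\in(0,\infty)\times\RR^{J+2}$ and $F_0\in\cP$. There is a
covariance matrix $\Lambda(\theta_0,F_0)$ such that, under every local sequence
at $(\theta_0,F_0)$,
\[
 \Gamma_n(\widehat\theta_n-\theta_n)\distr\cN\big(0,\Lambda(\theta_0,F_0)\big).
\]
Moreover, $\Lambda(\theta_0,\Phi)$ is the matrix $\Lambda$ in \eqref{Sigma}.
\end{theorem}

No estimator does better around the Gaussian model. We write $\|\cdot\|_{TV}$
for the total variation norm.

\begin{theorem}\label{lower}
Let $\theta_0\in(0,\infty)\times\RR^{J+2}$, and let $w:\RR^{J+3}\to[0,\infty)$
be bounded, Lipschitz and even, with convex sublevel sets. For every sequence of
estimators $\theta_n^\dagger$ and every $\epsilon>0$ there is a local sequence
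at $(\theta_0,\Phi)$, with $\|F_n-\Phi\|_{TV}=O(1/n)$, such that
\[
 \liminf_{n\to\infty}\EE_{\theta_n,F_n}
 w\big(\Gamma_n(\theta_n^\dagger-\theta_n)\big)
 \geq\int w\,\dd\cN(0,\Lambda)-\epsilon .
\]
\end{theorem}

The proof also shows that the loss of rate at $\varrho=1$ is caused by the noise
law alone. It occurs even if $\beta$ and $\bb$ are known.

\begin{corollary}\label{unit}
If $\varrho_n=1+o(n^{-3/2})$, then there are $F_n\in\cP$ with
$\psi_{F_n}\to\psi_\Phi$ such that the total variation distance between the laws
of the sample under $(\beta_0,\varrho_n,\bb_0,F_n)$ and under
$(\beta_0,1,\bb_0,\Phi)$ tends to $0$.
\end{corollary}

\section{Discussion of the results}\label{discussion}

In the stable case the answer is easy to compare with \cite[Theorem 2.2]{GPZ14}.
The covariance matrix for $\bb$ is unchanged. The information matrix for
$(\beta,\varrho)$ is obtained from the Gaussian one by replacing the factor
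$K(K+2L)/2$, wherever it occurs, by
\[
 \left(\frac{2}{K(K+2L)}+\frac{\ee^s-1-s-s^2/2}{KLs}\right)^{-1},
 \qquad s=\frac{\beta_0^2}{(1-\varrho_0)^2}.
\]
For small long run variance $s$ the relative change is $O(s^2)$. Protection
against the inconsistency in Theorem \ref{incons} is then almost free. As
$\varrho_0\uparrow1$, the factor vanishes like $KLs\ee^{-s}$.

The cases are distinguished by the points $a_\ell$ at which the drift reads off
$\psi$. For $|\varrho|<1$ they converge. The long end of the curve then measures
a single value of $\psi$, which the residuals measure as well, and $T$ is the
difference of the two measurements. The correction \eqref{onestep} is the usual
way to exploit such an overidentifying moment condition \cite{Ch}. Near
$\varrho=-1$ the points stay close to $0$ and $\beta$. Their slow movement
produces a linear trend whose coefficient involves $F$ only through
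$\psi'(\beta)$. This is why the rate $n^2$ of \cite{FP} survives.

For $\varrho=1$ and $|\varrho|>1$ the points escape to a region where $\psi$
cannot be estimated from residuals. Pooled least squares with a free mean for
each maturity is then optimal, and at $\varrho=1$ one is left with the rate
$\sqrt{K_n}L_n$ of panel unit root theory \cite{LLC}. It may help to note that
for $\varrho=1$ and $\bb=0$ the numbers $\ee^{\mu_\ell}$ are the moments of
$\ee^{-\beta\eta_{1,0}}$, and that the lognormal law is not determined by its
moments \cite{He}. Our proof needs a statement in the opposite direction: a
nearly lognormal law can have quite different prescribed moments.

\vskip4mm
\noindent{\em Related models and future work}\nopagebreak
\vskip2mm

The estimator is valid for every $F_0\in\cP$, but we prove its optimality only
at $F_0=\Phi$. At other laws we expect the best rate at $\varrho=1$ to depend on
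the left tail of $F_0$. The results are local at each fixed $\varrho_0$, and we
claim no uniformity across the four cases. The nearly unstable case with small
volatility, where $s$ stays bounded as $\varrho\to1$, remains open.

\appendix
\section*{Appendix A: Proofs of the main results}
\stepcounter{section}

\begin{remark}[The drift]\label{derivation}\normalfont
The ratio $M_kP_{k,k+\ell+1}/(M_{k-1}P_{k-1,k+\ell+1})$ equals
\[
 \exp\Big\{-\sum_{j\leq\ell}X_{k,j}
 +\sum_{i\leq J}\big(\lambda_i\eta_{k,i}-\psi(-\lambda_i)\big)\Big\}.
\]
The variables $X_{k,j}-\beta W_{k,j}$ are $\cF_{k-1}$-measurable, and
$\beta\sum_{j\leq\ell}W_{k,j}=\sum_{i\leq\ell}a_{\ell-i}\eta_{k,i}$. Hence the
martingale condition reads
\[
 \sum_{j\leq\ell}(X_{k,j}-\beta W_{k,j})
 =\sum_{i\leq\ell}\big[\psi(a_{\ell-i}-\lambda_i)-\psi(-\lambda_i)\big].
\]
Taking differences in $\ell$ gives \eqref{model} and \eqref{drift}.

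Since $b_j=\lambda_j-\varrho\lambda_{j+1}$, we may use
$\lambda=(\lambda_0,\dots,\lambda_J)$ in place of $\bb$. For given
$(\beta,\varrho,\lambda)$, write $\mu_\ell[\psi]$ for \eqref{drift}. It is linear
in $\psi$, being a signed sum of at most $4J+5$ values of $\psi$ at points $a_j$
and $a_j-\lambda_i$ with $\ell-J-1\leq j\leq\ell$.

We may also use noise that is not standardised. If $\xi=m+\sigma\eta$ has
cumulant function $\psi_\xi(u)=-mu+\psi(\sigma u)$, then
$\mu_\ell[\psi_\xi]+\beta\sum_{i\leq\ell}\varrho^{\ell-i}\xi_{k,i}$ is the array
\eqref{model} with noise $\eta$ and parameters
$(\sigma\beta,\varrho,\sigma\lambda)$. Its drift is $\mu_\ell[\psi_\xi]+ma_\ell$.
\end{remark}

\noindent{\bf Notation.}
Along a local sequence we drop the index $n$ from $\theta_n$, $F_n$ and
$\psi_{F_n}$, and we write $\psi_0=\psi_{F_0}$. Every exponential moment of $F$
is then bounded in $n$, $F\to F_0$ weakly, and all derivatives of $\psi$
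converge locally uniformly. We put
\[
 V_n:=K_n\sum_{\ell<L_n}\EE(W_{1,\ell}^-)^2,\qquad
 g_u(x):=\ee^{-ux-\psi(u)}-1+ux .
\]
Summing geometric series gives $V_n\sim\iota r_n^2$ if $\varrho_0\neq-1$, and
$V_n\sim KL^2n^3/2$ if $\varrho_0=-1$. Relative entropy is denoted by
$D(\cdot\,\|\,\cdot)$.

\medskip
\noindent{\bf Proof of Theorem \ref{incons}.}
Up to an additive constant, the Gaussian log-likelihood of \cite{GPZ14} is
\[
 -K_n(L_n+1)\log\beta-\frac1{2\beta^2}\sum_{B\in\cB_n}
 \frac{(X_B-\varrho X_B^--d_B(\theta))^2}{|B|},
\]
where $d_\ell(\theta)=\frac{\beta^2}2\sum_{i=0}^{2\ell}\varrho^i-\beta\lambda_\ell$.
For some $c>0$, uniformly on $H$,
\[
 X-\varrho X^--d(\theta)=\beta_0\eta+\beta_0(\varrho_0-\varrho)W^-
 +(1-\varrho)\psi(a)-\frac{\beta^2}{2(1-\varrho)}+O(\ee^{-c\ell}).
\]
Use the inner product $n^{-2}\sum_By_Bz_B/|B|$. The remainder has norm $o(1)$.
The Gram matrix of the arrays $\eta,W^-,1$ converges in probability to
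$\diag(KL,KL/(1-\varrho_0^2),N_0)$. Indeed, on the singletons Chebyshev's
inequality applies, since the rows are independent and fourth moments are
bounded. The diagonals add only $\OP(1/n)$ to the squared norms of $\eta$ and
$W^-$. So the log-likelihood divided by $n^2$ converges in probability,
uniformly on $H$, to
\begin{align*}
 A(\beta,\varrho)={}&-KL\log\beta-\frac{KL\beta_0^2}{2\beta^2}
 \Big(1+\frac{(\varrho-\varrho_0)^2}{1-\varrho_0^2}\Big)\\
 &-\frac{N_0}{2\beta^2}
 \Big((1-\varrho)\psi(a)-\frac{\beta^2}{2(1-\varrho)}\Big)^2 .
\end{align*}
If $\psi(a)=a^2/2$, then $(\beta_0,\varrho_0)$ is the unique maximiser of $A$,
and consistency follows. Otherwise, since $\psi(a)>0$ by Jensen's inequality,
\[
 \partial_\beta A(\beta_0,\varrho_0)
 =\frac{N_0}{\beta_0a^2}\Big(\psi(a)^2-\frac{a^4}4\Big)\neq0 .
\]
Then $A$ is bounded away from its maximum over $H$ on a neighbourhood of
$(\beta_0,\varrho_0)$. The estimator avoids this neighbourhood with probability
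tending to one.
\proofend

\noindent{\bf Proof of Theorem \ref{upper}.}
We use two lemmas, which are proved afterwards.

\begin{lemma}\label{free}
Along a local sequence,
\begin{align}
 \sqrt{V_n}\,(\crho-\varrho)
 &=V_n^{-1/2}K_nL_n\langle W^-\eta\rangle+\oP(1),\label{ls}\\
 \tbeta-\beta&=\tfrac{\beta}2\langle\eta^2-1\rangle+\oP(1/n),\label{vol}\\
 \kappa^*(u/\beta)&=\psi(u)+\langle g_u(\eta)\rangle+\oP(1/n)\label{cum}
\end{align}
for every bounded deterministic sequence $u=u_n$. Moreover
$\kappa(x)\to\psi_0(\beta_0x)$ and $\kappa'(x)\to\beta_0\psi_0'(\beta_0x)$ in
probability, locally uniformly in $x$.
\end{lemma}

\begin{lemma}\label{long}
Along a local sequence, $\mu_\ell=\psi(\beta/(1-\varrho))+O(\ee^{-c\ell})$ for
some $c>0$ if $|\varrho_0|<1$. If $\varrho_0=-1$, then uniformly in
$J<\ell<K_n+L_n$,
\begin{equation}\label{trend}
 \mu_\ell+\mu_{\ell-1}
 =\psi(\beta)-\tfrac12\beta\psi'(\beta)(1+\varrho)\ell+O(n^{-2}).
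\end{equation}
\end{lemma}

By \eqref{ls}, $\crho$ is consistent, and $\crho-\varrho_0=\OP(n^{-3/2})$ if
$|\varrho_0|=1$. So, with probability tending to one, Step 2 uses (a) if
$|\varrho_0|<1$, uses (b) if $\varrho_0=-1$, and makes no correction otherwise.

Let $|\varrho_0|<1$ and $u=\beta/(1-\varrho)$. By Lemma \ref{long},
\[
 \av(X-\crho X^-)=(1-\crho)\psi(u)+\beta\av(\eta)
 +\beta(\varrho-\crho)\av(W^-)+\oP(1/n).
\]
Here $\av(W^-)=\OP(n^{-1/2})$, by independence of the rows. Lemma \ref{free} and
the mean value theorem give
\begin{equation}\label{Ta}
 T=\langle g_u(\eta)\rangle-a\av(\eta)
 +\frac{a\psi_0'(a)}{1-\varrho_0}(\trho-\varrho)+\oP(1/n).
\end{equation}

Let $\varrho_0=-1$ and $u=\beta$. We have
$X+X^-=\mu+\mu^-+\beta\eta+\beta(1+\varrho)W^-$. Each entry of the last term has
$L^1$ norm $O(n^{-3/2})$, so this term adds $\OP(n^{-3/2})$ to $\av$ and
$\OP(n^{-5/2})$ to $\slope$. From \eqref{trend}, Lemma \ref{free} and
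$\psi_0'(a)>0$ we get
\begin{equation}\label{Tb}
\begin{aligned}
 \trho-\varrho&=-2\slope(\eta)/\psi_0'(a)+\oP(n^{-2}),\\
 T&=\langle g_u(\eta)\rangle-a\av(\eta)+a\bar\ell\slope(\eta)+\oP(1/n),
\end{aligned}
\end{equation}
where $\bar\ell\sim nN_1/N_0$.

Now consider Step 3, for any $\varrho_0$. The map
$\lambda\mapsto(\mu_0,\dots,\mu_J)$ has a lower triangular Jacobian with diagonal
entries $\psi'(-\lambda_\ell)-\psi'(\beta-\lambda_\ell)<0$. By Lemma \ref{free},
the estimated map and its Jacobian converge in probability, locally uniformly,
to those given by $(\beta_0,\varrho_0,\psi_0)$. At the true $\lambda$ the
estimated map has error $\OP(1/n)$. Solving the equations one by one, we see
that $\widehat\lambda$ exists with probability tending to one and is consistent.
With $\mathbf J$ the limiting Jacobian, the mean value theorem gives
\[
 \sqrt n(\widehat\lambda-\lambda)
 =\beta_0\mathbf J^{-1}\sqrt n\,(\bar W_0,\dots,\bar W_J)^\top+\oP(1).
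\]
Also $\sqrt n(\widehat\bb-\bb)=U\sqrt n(\widehat\lambda-\lambda)+\oP(1)$. For
$F_0=\Phi$, formula \eqref{gauss} shows that
$\sqrt n(\widehat\lambda_i-\lambda_i)=-\sqrt n\,\bar\eta_i+\oP(1)$.

Thus, up to $\oP(1)$, the vector $\Gamma_n(\widehat\theta_n-\theta)$ is a fixed
linear function of
\[
 n\langle\eta^2-1\rangle,\quad n\langle g_u(\eta)\rangle,\quad n\av(\eta),\quad
 n^2\slope(\eta),\quad V_n^{-1/2}K_nL_n\langle W^-\eta\rangle,\quad
 (\sqrt n\,\bar\eta_i)_{i\leq J}.
\]
These variables are sums of $K_n$ independent centred contributions, one from
each row, with fourth moments $O(n^{-2})$. For the fifth variable this bound is
shown in the proof of Lemma \ref{free}. The fifth variable is uncorrelated with
the others, and the last group has covariances $O(n^{-1/2})$ with the first
four. The covariances among the first four are moments of $F$ multiplied by
convergent Riemann sums. All limits depend only on $(\theta_0,F_0)$, so
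Lyapunov's theorem proves the first assertion.

Let $F_0=\Phi$. If $\varrho_0=1$ or $|\varrho_0|>1$, the limit covariance is
$\Lambda$ by \eqref{ls} and \eqref{vol}. In the other cases put
$\xi_n:=(n(\tbeta-\beta),r_n(\trho-\varrho))^\top$. Then \eqref{vol}, \eqref{Ta}
and \eqref{Tb} yield
\[
 nT=\gamma^\top\xi_n+\chi_n+\oP(1),\qquad
 \chi_n:=n\big\langle g_u(\eta)-\tfrac s2(\eta^2-1)\big\rangle-an\av(\eta).
\]
By its Hermite expansion, the function
\begin{equation}\label{g}
 g(x):=\ee^{-ax-s/2}-1+ax-\tfrac s2(x^2-1)
\end{equation}
is orthogonal to $1,x,x^2$ in $L^2(\Phi)$ and has squared norm $R$. Moreover
$\av(\eta)$ and $\slope(\eta)$ are uncorrelated. Hence $\xi_n$, $\chi_n$ and
$(\sqrt n\,\bar\eta_i)_{i\leq J}$ are asymptotically independent, with
covariances $\Sigma_0^{-1}$, $v$ and $K^{-1}I$. By \eqref{onestep}, the
normalised error of $(\widehat\beta,\widehat\varrho)$ is
$\Sigma_1^{-1}(\Sigma_0\xi_n-\gamma\chi_n/v)+\oP(1)$. Its limit covariance is
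$\Sigma_1^{-1}$.
\proofend

\noindent{\bf Proof of Lemma \ref{free}.}
Sums without indices run over the singletons. We have
$\EE W_{k,\ell}^4\leq C(\EE W_{k,\ell}^2)^2$. The inequalities of Burkholder and
Minkowski give, for each row,
\[
 \EE\Big(\sum_{\ell<L_n}W_{k,\ell}^-\eta_{k,\ell}\Big)^4
 +\EE\Big(\sum_{\ell<L_n}(W_{k,\ell}^-)^2\Big)^2\leq CV_n^2/K_n^2 .
\]
So $V_n^{-1}\sum(W^-)^2\to1$ in probability. Centring changes $\sum(W^-)^2$ by
$K_n\sum_\ell(\bar W_\ell^-)^2$, which has mean $V_n/K_n$. It changes
$\sum W^-\eta$ by $K_n\sum_\ell\bar W_\ell^-\bar\eta_\ell$, which has second
moment $V_n/K_n$. As $X^c=\beta W^c$, this proves \eqref{ls}.

Write $\varepsilon=\beta(\eta^c-\zeta)$, where $\zeta:=(\crho-\varrho)W^{c-}$
satisfies $\sum\zeta^2=\OP(1)$. By orthogonality,
\[
 \beta^{-2}\sum\varepsilon^2
 =\sum\eta^2-K_n\sum_{\ell<L_n}\bar\eta_\ell^2-\sum\zeta^2
 =\sum\eta^2-L_n+\OP(\sqrt n),
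\]
which gives \eqref{vol}.

Put $E_{k,\ell}:=\ee^{-u\eta_{k,\ell}-\psi(u)}$, so that
$\ee^{\kappa(u/\beta)-\psi(u)}=\langle E\ee^{u\bar\eta}\ee^{u\zeta}\rangle$. We
have $\max|\zeta|=\OP(1)$, $\max|\bar\eta_\ell|=\oP(1)$, $\max E=\oP(n)$ and
$\langle\zeta^2\rangle=\OP(n^{-2})$. By Taylor's formula and the Cauchy--Schwarz
inequality,
\[
 \langle E\ee^{u\bar\eta}\ee^{u\zeta}\rangle
 =\langle E\ee^{u\bar\eta}\rangle+u\langle E\zeta\rangle+\oP(1/n).
\]
The second moment calculation above, with $E-1$ in place of $\eta$, shows that
$\sum E\zeta=(\crho-\varrho)\sum W^{c-}(E-1)=\OP(1)$. So the middle term is
negligible. The variables
$\bar E_\ell\ee^{u\bar\eta_\ell}-\bar E_\ell-u\bar\eta_\ell$, $\ell<L_n$, are
i.i.d.\ with $L^2$ norm $O(1/n)$. Their mean is
\[
 \exp\Big\{\psi\Big(u-\frac u{K_n}\Big)-\psi(u)
 +(K_n-1)\psi\Big(-\frac u{K_n}\Big)\Big\}-1
 =\frac{u^2/2-u\psi'(u)}{K_n}+O(n^{-2}).
\]
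Averaging over $\ell$ and taking logarithms, we obtain
\[
 \kappa(u/\beta)=\psi(u)+\langle g_u(\eta)\rangle
 +\frac{u^2/2-u\psi'(u)}{K_n}+\oP(1/n).
\]
Thus $\kappa$ converges pointwise in probability. Since it is convex and the
limit is smooth, $\kappa$ and $\kappa'$ converge locally uniformly. The
correction in $\kappa^*$ therefore removes the third term, and \eqref{cum}
follows.
\proofend

\noindent{\bf Proof of Lemma \ref{long}.}
If $|\varrho_0|<1$, then $a_\ell\to\beta/(1-\varrho)$ geometrically, and the
claim follows from \eqref{drift}. Let $\varrho_0=-1$, so that
$1+\varrho=O(n^{-2})$. For $\ell=O(n)$ we have
$a_\ell=\beta-\beta(1+\varrho)\ell/2+O(n^{-2})$ if $\ell$ is even, and
$a_\ell=O(1/n)$ if $\ell$ is odd. As $\psi(0)=\psi'(0)=0$, the sum
$\psi(a_\ell)+\psi(a_{\ell-1})$ equals the right hand side of \eqref{trend}.
Finally,
\[
 \pi_\ell+\pi_{\ell-1}
 =\sum_{i\leq J}\big[\phi_i(a_{\ell-i})-\phi_i(a_{\ell-i-2})\big]=O(n^{-2}),
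\]
because $a_j-a_{j-2}=\beta\varrho^{j-1}(1+\varrho)$.
\proofend

\noindent{\bf Proof of Theorem \ref{lower}.}
Let $\mu^0$ and $\lambda^0$ belong to $(\theta_0,\Phi)$. Fix
$t=(t_1,t_2,t_{3,0},\dots,t_{3,J})^\top\in\RR^{J+3}$. Put
$\mathbf t:=(t_1,t_2)^\top$ and $h:=U^{-1}(t_{3,0},\dots,t_{3,J})^\top$, and let
$h_\ell:=0$ for $\ell>J$.

For each $n$ we shall construct a pair $(\theta,F)$ with
\begin{equation}\label{local}
 \Gamma_n(\theta-\theta_0)\to t,\qquad \psi_F\to\psi_\Phi,\qquad
 \|F-\Phi\|_{TV}=O(1/n).
\end{equation}
In the explosive case the pair is drawn at random, and \eqref{local} holds
uniformly in the draw. We shall also construct a law $Q_{n,t}$, at total
variation distance $o(1)$ from the resulting law of the sample, such that
\begin{equation}\label{goal}
 \limsup_{n\to\infty}2D(Q_{n,t}\|Q_{n,0})
 \leq\mathbf t^\top\Sigma_1\mathbf t+K|h|^2=t^\top\Lambda^{-1}t .
\end{equation}

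This suffices. By Theorem \ref{upper} and \eqref{local},
$\Gamma_n(\widehat\theta_n-\theta_0)\distr\cN(t,\Lambda)$ along every choice of
the draws, hence also under $Q_{n,t}$. Lemma \ref{LAN} gives a finite set of
values $t$ over which the largest $Q_{n,t}$-expectation of
$w(\Gamma_n(\theta_n^\dagger-\theta_0)-t)$ has lower limit at least
$\int w\,\dd\cN(0,\Lambda)-\epsilon$. For each $n$ take a worst $t$ in this set,
and a draw whose risk is at least the average. This is the required local
sequence.

The relative entropies are bounded by the next lemma, proved afterwards.

\begin{lemma}\label{KL}
Let $Q$ be the law of $(X_B)_{B\in\cB_n}$ under \eqref{model}, with $F\in\cP$
and an arbitrary deterministic drift $\mu$. Let $Q^0$ be its law under
$(\theta_0,\Phi)$, and put $\Delta:=(\mu-\mu^0)-\varrho_0(\mu-\mu^0)^-$. Then
\begin{align*}
 D(Q\|Q^0)\leq\sum_{B\in\cB_n}\bigg[&D(F\|\Phi)
 +\frac12\Big(\frac{\beta^2}{\beta_0^2}-1-\log\frac{\beta^2}{\beta_0^2}\Big)\\
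 &+\frac{\Delta_B^2+(\varrho-\varrho_0)^2\beta^2\EE(W_B^-)^2}{2\beta_0^2|B|}
 \bigg].
\end{align*}
The same holds if the laws and the sum are restricted to the singletons.
\end{lemma}

In each construction, $n(\beta-\beta_0)\to t_1$ and $2n^2D(F\|\Phi)\to d$ for
some $d\geq0$. There will also be constants $c_0,c_1$ such that, uniformly over
the maturities in use,
\begin{equation}\label{Delta}
 \Delta_\ell=\begin{cases}
 -\beta_0h_\ell/\sqrt n+O(n^{-1}\log^2n), & \ell<\sqrt n,\\
 n^{-1}\big(c_0+c_1\ell/n+o(1)\big), & \ell\geq\sqrt n .
 \end{cases}
\end{equation}
The cells of a diagonal lie in different rows. Hence
$\sum_B\EE(W_B^-)^2/|B|\sim V_n$ when $|\varrho_0|\leq1$, and Lemma \ref{KL}
gives
\begin{equation}\label{master}
\begin{aligned}
 \limsup2D(Q\|Q^0)\leq{}&KLd+\frac{2KLt_1^2}{\beta_0^2}
 +\lim(\varrho-\varrho_0)^2V_n+K|h|^2\\
 &+\frac{N_0c_0^2+2N_1c_0c_1+N_2c_1^2}{\beta_0^2}.
\end{aligned}
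\end{equation}
If $c_0=c_1=0$, the same bound holds for the singletons alone, for every
$\varrho_0$. In all cases we take $\lambda=\lambda^0+h/\sqrt n$. In the first
two cases $Q_{n,t}$ is the law of the sample itself, and $Q_{n,0}=Q^0$.

\medskip
\emph{Case 1: $-1\leq\varrho_0<1$.} Take $\beta=\beta_0+t_1/n$ and
$\varrho=\varrho_0+t_2/r_n$. Choose functions $g^{(n)}$, orthogonal to $1,x,x^2$,
which converge in $L^2(\Phi)$ to the function $g$ of \eqref{g} and satisfy
$\sup|g^{(n)}|=o(n)$. They are obtained by truncating $g$ and restoring
orthogonality with a small quadratic polynomial restricted to $[-1,1]$. For
$\tau\in\RR$ put
\[
 \dd F:=\Big(1+\frac{\tau g^{(n)}}{Rn}\Big)\dd\Phi .
\]
For large $n$ we have $F\in\cP$. Moreover \eqref{local} holds, $d=\tau^2/R$, and
\[
 n\Big(\psi(u)-\frac{u^2}2\Big)\to
 \frac\tau R\int g(x)\,\ee^{-ux-u^2/2}\,\Phi(\dd x)
\]
locally uniformly. The limit is continuous in $u$ and equals $\tau$ at $u=a$.

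Let $|\varrho_0|<1$. The vector $\gamma$ is the gradient of
$\beta^2/(2(1-\varrho)^2)$ at $(\beta_0,\varrho_0)$. By \eqref{gauss} and the
linearity of $\mu_\ell[\psi]$,
\[
 \mu_\ell-\mu_\ell^0
 =-\frac{\beta_0}{\sqrt n}\sum_{i\leq\ell}h_i\varrho_0^{\ell-i}
 +\frac{m_{\ell,n}}n,
\]
where $m_{\ell,n}$ is bounded and tends to $\gamma^\top\mathbf t+\tau$ as
$\ell,n\to\infty$. So \eqref{Delta} holds with
$c_0=(1-\varrho_0)(\gamma^\top\mathbf t+\tau)$ and $c_1=0$. Also
$(\varrho-\varrho_0)^2V_n\to\iota t_2^2$.

Let $\varrho_0=-1$. For $\ell\leq J$ the last display still holds with bounded
$m_{\ell,n}$. For $\ell>J$ use \eqref{trend}. This gives \eqref{Delta} with
$c_0=\beta_0t_1+\tau$ and $c_1=-st_2/2$. Here $(\varrho-\varrho_0)^2V_n\to0$, and
the last term of \eqref{master} equals
$N_0(\gamma^\top\mathbf t+\tau)^2/s+\iota t_2^2$.

In both situations the right hand side of \eqref{master} is
\[
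 \mathbf t^\top\Sigma_0\mathbf t+K|h|^2+\frac{KL\tau^2}R
 +\frac{N_0(\gamma^\top\mathbf t+\tau)^2}s .
\]
With $\tau=-R\gamma^\top\mathbf t/(KLv)$, the last two terms add up to
$(\gamma^\top\mathbf t)^2/v$. This proves \eqref{goal}.

\medskip
\emph{Case 2: $\varrho_0=1$.} We need a cumulant function that imitates
$\frac12\log^2(1+x)$. Let $\nu$ be the probability measure on $\{0,2,3,6,7\}$
with weights
\[
 (\nu_0,\nu_2,\nu_3,\nu_6,\nu_7)=\tfrac1{2520}(50,\,819,\,1400,\,35,\,216).
\]
Its first four moments are $3,11,50,274$. The function
\[
 \Psi(x):=\frac{\nu_0x^2}2+\sum_{y\neq0}\nu_y\frac{\ee^{-xy}-1+xy}{y^2}
\]
is the cumulant function of $Z(1)$ for a L\'evy process $Z$ with a Brownian
component and bounded jumps. The variable $Z(1)$ has mean $0$ and variance $1$.
Since $\Psi''(x)=\int\ee^{-xy}\nu(\dd y)$,
\begin{equation}\label{log}
\begin{aligned}
 \Psi(x)&=\frac{x^2}{2!}-\frac{3x^3}{3!}+\frac{11x^4}{4!}-\frac{50x^5}{5!}
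 +\frac{274x^6}{6!}+O(|x|^7)\\
 &=\tfrac12\log^2(1+x)+O(|x|^7).
\end{aligned}
\end{equation}
Put $\delta:=t_2n^{-3/2}$, $\omega:=\delta/\beta_0$, $\varrho:=\ee^\delta$ and
$\beta:=\beta_0(\ee^\delta-1)/\delta$. Let $G\in\cP$ be the law of
$\omega Z(\omega^{-2})$, so that $\psi_G(u)=\omega^{-2}\Psi(\omega u)$. If
$\delta=0$, take $\beta=\beta_0$ and $G=\Phi$; then \eqref{match} below is
immediate. By Lemma \ref{Levy}, $D(G\|\Phi)=O(n^{-3})$. For $|u|=O(n)$ we have
$\psi_G''(u)=1+O(|\delta u|)$ and $\psi_G'''(u)=O(|\delta|)$.

We compute the drift $\mu[\psi_G]$ for $\ell<K_n+L_n$. Since
$\omega a_\ell=\ee^{\delta(\ell+1)}-1$,
\[
 \psi_G(a_\ell)=\tfrac12\beta_0^2(\ell+1)^2
 +\omega^{-2}\mathcal R(\delta(\ell+1)),\qquad
 \mathcal R(x):=\Psi(\ee^x-1)-\tfrac12x^2 .
\]
The first term is exactly the first term of \eqref{gauss} at $\theta_0$. By
\eqref{log}, the entire function $\mathcal R$ satisfies $\mathcal R'(x)=O(x^6)$
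near $0$. So the increments in $\ell$ of the second term are
$O(|\delta|^5n^6)=O(n^{-3/2})$. The summands of $\pi_\ell$ are
\[
 \phi_i(a_j)-\phi_i(a_{j-1})=-\lambda_i\beta\varrho^j\int_0^1\!\!\int_0^1
 \psi_G''(a_{j-1}+x\beta\varrho^j-y\lambda_i)\,\dd x\,\dd y .
\]
This equals $-\beta_0\lambda_i+O(|\delta|)$ for $j=0$, and changes by
$O(|\delta|)$ when $j$ increases by one. Hence the increments of $\pi_\ell$ are
$-\beta_0\lambda_\ell+O(|\delta|)$. For the drift $\mu[\psi_G]$ we therefore have
\begin{equation}\label{match}
 \Delta_\ell=-\beta_0h_\ell/\sqrt n+O(n^{-3/2}),\qquad0\leq\ell<K_n+L_n .
\end{equation}

It remains to move the volatility. Apply Lemma \ref{scale} to $G$, with
$\tau=t_1/\beta_0$ and $A_n$ a large multiple of $n$, and use $G^*$ as the noise
law, as in Remark \ref{derivation}. The resulting model has volatility
$\sigma\beta=\beta_0+t_1/n+o(1/n)$. It satisfies \eqref{local}, and $d=0$. Its
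drift exceeds $\mu_\ell[\psi_G]$ by $\mu_\ell[\psi_{G^*}-\psi_G]+ma_\ell$. The
first of these terms is always $O(n^{-1}\log^2n)$, and it is $o(1/n)$ for
$\ell\geq\sqrt n-1$. The second has increments $o(1/n)$. So \eqref{Delta} holds
with $c_0=c_1=0$. As $(\varrho-1)^2V_n\to\iota t_2^2$, the bound \eqref{master}
gives \eqref{goal}.

\medskip
\emph{Case 3: $q:=|\varrho_0|>1$.} Take $\varrho=\varrho_0+t_2/r_n$, and compute
$a_\ell$ and $\mu_\ell[\,\cdot\,]$ from $(\beta_0,\varrho,\lambda)$. Apply Lemma
\ref{scale} with $G=\Phi$, $\tau=t_1/\beta_0$ and $A_n=\infty$. The resulting law
$G^*$ is symmetric. Its density lies between $\varphi/2$ and $2\varphi$, where
$\varphi$ is the standard normal density, and has variation bounded in $n$.
Write $\psi^*$ for its cumulant function.

We first show that the drift at long maturities can be changed almost freely.
There is $c>0$ such that, for large $n$,
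\[
 |a_i-a_j|\geq3cq^{i\vee j},\qquad -1\leq i,j<K_n+L_n,\quad i\neq j .
\]
Let $\mathcal M:=\{i\in\NN:L_n/4\leq i<K_n+L_n\}$. The intervals
$I_i:=\{x:|x+a_i|\leq cq^i\}$, $i\in\mathcal M$, are disjoint. Take any numbers
$z_i$ with
\begin{equation}\label{z}
 |z_i|\leq q^{2i}/n\quad(i\in\mathcal M),\qquad z_i=0\quad(i\notin\mathcal M).
\end{equation}
Let $y(x):=\ee^{z_i}$ on $I_i$ and $y(x):=1$ elsewhere. Let $G^z$ be the
probability law proportional to $y\,\dd G^*$, with cumulant function $\psi^z$.

Suppose $|u-a_j|\leq C$, where $C$ is fixed and $-1\leq j<K_n+L_n$. The tilted
law $G_u^*(\dd x):=\ee^{-ux-\psi^*(u)}G^*(\dd x)$ has density at most
$4\varphi(x+u)$. Hence, for large $n$,
\begin{align*}
 G_u^*(I_i)&\leq8\exp\{-c^2q^{2(i\vee j)}/2\}
   &&(i\in\mathcal M,\ i\neq j),\\
 G_u^*(\RR\setminus I_j)&\leq8\exp\{-c^2q^{2j}/8\} &&(j\in\mathcal M).
\end{align*}
By \eqref{z}, these exponents dominate $|z_i|+|z_j|$ and $|z_j|$, respectively.
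They are at least of order $q^{L_n/2}$. Therefore
$\int|y\ee^{-z_j}-1|\,\dd G_u^*=O(\ee^{-n})$, uniformly in $u,j,z$.

Taking $j=-1$ and $u=0,\pm1$, we see that the normalising constant of $G^z$ is
$1+O(\ee^{-n})$. We also see that $G^z$ and $G^*$ differ by $O(\ee^{-n})$ in
total variation and in their first two moments. For general $j$ we get
$\psi^z(u)=\psi^*(u)+z_j+O(\ee^{-n})$. The number $z_j$ cancels in
$\phi_i(a_j)$, so
\[
 \mu_\ell[\psi^z]=\mu_\ell[\psi^*]+z_\ell+O(\ee^{-n}),\qquad
 0\leq\ell<K_n+L_n .
\]
After standardisation, the model with noise $G^z$ satisfies \eqref{local},
uniformly in $z$. Its sample is a function of $O(n^2)$ independent variables
$X_{k,\ell}-\varrho X^-_{k,\ell}$. A shift by $O(\ee^{-n})$ changes $G^*$ by
$O(\ee^{-n})$ in total variation. So, with a total variation error
$O(n^2\ee^{-n})$, we may replace the model by
\begin{equation}\label{surrogate}
 X_{k,\ell}=\mu_\ell[\psi^*]+z_\ell
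 +\beta_0\sum_{i\leq\ell}\varrho^{\ell-i}\xi_{k,i},\qquad
 \xi_{k,i}\ \text{i.i.d.\ with law }G^* .
\end{equation}

Now we choose $z$. Let $\mu^h$ be the Gaussian drift \eqref{gauss} at
$(\beta_0,\varrho_0,\lambda)$, and put
$x_\ell:=\mu^h_\ell-\mu_\ell[\psi_\Phi]=O(nq^{2\ell}/r_n)$. Let $Y_0:=0$, and let
$Y_1,\dots,Y_{K_n}$ be independent of each other and of the $\xi_{k,i}$, with
$Y_k$ uniform on $[-q^{3(L_n+k)/2},q^{3(L_n+k)/2}]$. Set
\[
 z_\ell:=x_\ell\quad(L_n/4\leq\ell<L_n),\qquad
 z_{L_n+k-1}:=x_{L_n+k-1}+Y_k-Y_{k-1}\quad(1\leq k\leq K_n).
\]
Then \eqref{z} holds for large $n$. In \eqref{surrogate} we have
\[
 X_{B_k}=\mu^0_{B_k}+Y_k+\Xi_k,\qquad\EE|\Xi_k|=O(q^{L_n+k}),
\]
where the $\Xi_k$ and the singleton observations are functions of the
$\xi_{k,i}$ only. Conditioning on these variables, we see that deleting all the
$\Xi_k$ changes the joint law in total variation by at most
$C\sum_kq^{-(L_n+k)/2}\to0$.

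Let $Q_{n,t}$ be the law after this deletion. Under it the diagonals are
independent of the singletons, and their law does not depend on $t$. Under
$Q_{n,0}$ the singletons have the law given by $(\theta_0,\Phi)$. Under $Q_{n,t}$
they follow \eqref{model} with volatility $\beta_0+t_1/n+o(1/n)$, with $d=0$, and
with drift
\[
 \mu_\ell^h+\mu_\ell[\psi^*-\psi_\Phi]+O(\sqrt n\,q^{-L_n/2}),\qquad\ell<L_n .
\]
By Lemma \ref{scale}, \eqref{Delta} holds with $c_0=c_1=0$. Since
$(\varrho-\varrho_0)^2V_n\to\iota t_2^2$, the singleton version of
\eqref{master} proves \eqref{goal}.
\proofend

\noindent{\bf Proof of Lemma \ref{KL}.}
List the singletons lexicographically, followed by $B_1,\dots,B_{K_n}$. We have
\[
 X_B=\varrho X_B^-+(\mu-\varrho\mu^-)_B+\beta\eta_B .
\]
By \eqref{triang}, $X_B^-$ is a function of the preceding observations. By
induction these are functions of the preceding sums $\eta_{B'}$, so they are
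independent of $\eta_B$. The conditional means of $X_B$ under $Q$ and $Q^0$
differ by $\Delta_B+(\varrho-\varrho_0)\beta W_B^-$. The conditional law under
$Q^0$ is normal with variance $\beta_0^2|B|$. The chain rule for relative
entropy now gives the asserted formula as an equality, with $F$ replaced in each
summand by the law of $|B|^{-1/2}\eta_B$. By \eqref{Stam} below, the relative
entropy of that law is at most $D(F\|\Phi)$.
\proofend

\noindent{\bf Proof of Corollary \ref{unit}.}
Repeat Case 2 with $\delta=\log\varrho_n$. The estimates there use only
$\delta=O(n^{-3/2})$. The standard deviation $\sigma$ of $G^*$ is continuous in
$\tau$ and equals $1+\tau/n+o(1/n)$. So we can choose $\tau=\tau_n\to0$ with
$\sigma\beta=\beta_0$. Take
$\lambda_i=\sigma^{-1}\sum_{j\geq i}b_{0,j}\varrho_n^{j-i}=\lambda_i^0+O(n^{-3/2})$.
The standardised model has parameter exactly $(\beta_0,\varrho_n,\bb_0)$, and
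the right hand side of \eqref{master} is $0$. Pinsker's inequality finishes the
proof.
\proofend

\section*{Appendix B}
\stepcounter{section}

The first lemma derives local asymptotic normality from an entropy bound and a
matching estimator. It spares us an expansion of the non-Gaussian likelihoods.

\begin{lemma}\label{LAN}
Let $Q_{n,t}$, $t\in\RR^p$, be probability measures, let $\xi_n$ be statistics,
and let $\Lambda$ be positive definite. Suppose that for every $t$ we have
$\xi_n\distr\cN(t,\Lambda)$ under $Q_{n,t}$ and
$\limsup_n2D(Q_{n,t}\|Q_{n,0})\leq t^\top\Lambda^{-1}t$. Then, for $w$ as in
Theorem \ref{lower} and any statistics $S_n$,
\[
 \sup_{I\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}
 \int w(S_n-t)\,\dd Q_{n,t}\geq\int w\,\dd\cN(0,\Lambda).
\]
\end{lemma}

\noindent{\bf Proof.}
Put $l_n:=\log(\dd Q_{n,t}/\dd Q_{n,0})$ and
$l^*(x):=t^\top\Lambda^{-1}x-\frac12t^\top\Lambda^{-1}t$. The H\'ajek--Le Cam
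theorem \cite[Theorem 3.11.5]{VW} gives the conclusion if, under $Q_{n,0}$,
$\xi_n\distr\cN(0,\Lambda)$ and $l_n-l^*(\xi_n)\to0$ in probability for every
$t$. We verify the latter condition.

Work under $Q_{n,t}$. Since $\EE\ee^{-l_n}\leq1$, the negative parts of $l_n$ are
uniformly integrable. Since $\EE l_n$ is bounded, $l_n$ is tight. Let $(l,\xi)$
be a limit in law of $(l_n,\xi_n)$ along a subsequence. By Fatou's lemma,
\[
 \EE l\leq\tfrac12t^\top\Lambda^{-1}t=\EE l^*(\xi).
\]
For bounded continuous $f\geq0$ we have
$\EE\ee^{-l_n}f(\xi_n)\leq\int f(\xi_n)\,\dd Q_{n,0}$, and hence
$\EE\ee^{-l}f(\xi)\leq\int f\,\dd\cN(0,\Lambda)$. Letting $f\uparrow\ee^{l^*}$
gives $\EE\ee^{l^*(\xi)-l}\leq1$. But $\EE(l^*(\xi)-l)\geq0$, and $\ee^x>1+x$ for
$x\neq0$. Therefore $l=l^*(\xi)$ almost surely.

So $l_n-l^*(\xi_n)\to0$ in $Q_{n,t}$-probability. As $\EE\ee^{-l}=1$, Le Cam's
first lemma shows that $Q_{n,0}$ is contiguous to $Q_{n,t}$. The convergence
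therefore holds under $Q_{n,0}$ as well.
\proofend

For a random variable $\xi$ with mean $0$ and variance $1$, write $D(\xi)$ for
the relative entropy of its law with respect to $\Phi$. We use two known
results. The Shannon--Stam inequality \cite{St} implies that, for independent
such variables and $0<p<1$,
\begin{equation}\label{Stam}
 D\big(\sqrt p\,\xi_1+\sqrt{1-p}\,\xi_2\big)\leq pD(\xi_1)+(1-p)D(\xi_2).
\end{equation}
Bobkov, Chistyakov and G\"otze \cite[Theorem 1.1]{BCG} proved that
$D(N^{-1/2}\sum_{i=1}^N\xi_i)=O(1/N)$ if the $\xi_i$ are i.i.d.\ with
$\EE\xi_1^4<\infty$ and $D(\xi_1)<\infty$.

\begin{lemma}\label{Levy}
Let $Z$ be a L\'evy process with bounded jumps and a Brownian component of
variance $\nu_0>0$, such that $Z(1)$ has mean $0$ and variance $1$. Then
$D(x^{-1/2}Z(x))=O(1/x)$ as $x\to\infty$.
\end{lemma}

\noindent{\bf Proof.}
Put $D_x:=D(x^{-1/2}Z(x))$. Adding an independent variable does not decrease
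entropy, so $D_x\leq\frac12\log(1/\nu_0)$ for all $x>0$. The claim for integer
$x$ follows from \cite{BCG}. For other $x$, put $N=\lfloor x\rfloor$. Then
\eqref{Stam} gives $xD_x\leq ND_N+(x-N)D_{x-N}=O(1)$.
\proofend

The last lemma changes the variance of a nearly normal law while leaving its
cumulant function almost unchanged far from the origin.

\begin{lemma}\label{scale}
Let $G=G_n\in\cP$ satisfy $D(G\|\Phi)=O(n^{-3})$ and
$\sup_{|u|\leq A_n}|\psi_G''(u)-1|\to0$, where $n^{1/4}\leq A_n\leq\infty$. Let
$\tau=\tau_n$ be bounded. For large $n$ define
\[
 \dd G^*:=(1+\tau p_n/n)\,\dd G,\qquad
 p_n(x):=(x^2-1)\mathbf 1_{\{|x|\leq\log n\}}-c_n,
\]
where $c_n$ is such that $\int p_n\,\dd G=0$. Then:
\begin{itemize}
\item[(i)] $G^*$ has mean $m=o(1/n)$ and standard deviation
$\sigma=1+\tau/n+o(1/n)$;
\item[(ii)] its standardisation $F$ satisfies $D(F\|\Phi)=o(n^{-2})$;
\item[(iii)] $\psi_{G^*}-\psi_G$ is $O(n^{-1}\log^2n)$ uniformly on $\RR$, and
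$o(1/n)$ uniformly for $n^{1/4}\leq|u|\leq A_n$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Since $\psi_G\to\psi_\Phi$, all moments of $G$ converge to the normal ones. Thus
$c_n\to0$ and $\int xp_n\,\dd G\to0$, while $\int x^2p_n\,\dd G$ and
$\int p_n^2\,\dd G$ tend to $2$. This gives (i), and also
$D(G^*\|G)=\tau^2/n^2+o(n^{-2})$.

Let $l:=\log(\dd G/\dd\Phi)$. Pinsker's inequality implies
$\int|l|\,\dd G\leq D(G\|\Phi)+\sqrt{2D(G\|\Phi)}=O(n^{-3/2})$. Hence
\[
 D(G^*\|\Phi)=D(G^*\|G)+D(G\|\Phi)+\frac\tau n\int p_nl\,\dd G
 =\frac{\tau^2}{n^2}+o(n^{-2}).
\]
On the other hand,
\[
 D(G^*\|\Phi)=D(F\|\Phi)+\tfrac12(m^2+\sigma^2-1)-\log\sigma
 =D(F\|\Phi)+\frac{\tau^2}{n^2}+o(n^{-2}).
\]
This proves (ii).

Finally, $\psi_{G^*}(u)-\psi_G(u)=\log(1+\frac\tau n\int p_n\,\dd G_u)$, where
$G_u(\dd x):=\ee^{-ux-\psi_G(u)}G(\dd x)$. This gives the first bound in (iii).
For $n^{1/4}\leq|u|\leq A_n$ and large $n$, the law $G_u$ has variance at most
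$2$, and its mean is at least $|u|/2$ in absolute value. By Chebyshev's
inequality, $\int p_n\,\dd G_u=O(n^{-1/2}\log^2n)-c_n\to0$.
\proofend

\end{document}
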